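\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Invariant deep neural networks under continuous symmetries of partial differential equations: a finiteness theorem and Hilbert's fourteenth problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} A finite symmetry group of a partial differential equation (PDE) can be built exactly into a tanh network by extending the input and sharing weights, and the resulting networks approximate every invariant function together with its derivatives. Zhang, Li and Guo asked whether this can be done for continuous symmetries. We answer the question by means of a finiteness theorem. For any family of analytic vector fields and any analytic extension of the input, the exactly invariant tanh networks of all depths and widths are precisely the unconstrained networks on one fixed finite list of invariants. If a symmetry rescales the dependent variable, they lie in a finite-dimensional space. We deduce that a connected linear group admits an exact architecture approximating its invariant polynomials with all derivatives if and only if Hilbert's fourteenth problem has a positive answer for it. For every real reductive linear group, compact or not, we construct an exact architecture that approximates all smooth invariants with all derivatives. On the other hand, the kinetic transport equation has a one-parameter symmetry for which no exact architecture is universal even in $C^1$, whatever smooth inputs and weight constraints are used.

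\section{Introduction}
Physics-informed neural networks (PINN) solve a PDE by minimizing its residual over the weights of a network, usually with the activation tanh \cite{raissi}. When the solution is known to have a symmetry, one would like every network that can occur during training to have it too. Since the residual contains derivatives, the symmetric networks should also be able to approximate derivatives.

Zhang, Li and Guo \cite{zlg} achieved both aims for a finite group. Their symmetry-enhanced deep neural network (sDNN) takes all transforms $gx$ of the input and shares weights according to the Cayley table. The action may be nonlinear. They closed by asking how a continuous symmetry could be put into the architecture, and suspected that no comparably succinct form exists. Three lines of earlier work bear on this question.

\emph{Loss function.} A Lie symmetry can be imposed by an extra penalty \cite{zhang23,akhound}. This applies very generally, but the trained network is only approximately symmetric.

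\emph{Weight sharing.} Pacini et al.\ \cite{pacini} showed that layerwise equivariant networks with pointwise nonlinearities can only be invariant when the group is compact and connected. Shahverdi et al.\ \cite{shahverdi} showed that an identifiable equivariant network is layerwise equivariant, and tanh networks are identifiable \cite{fefferman,vb}. These results describe the invariant tanh networks when the action is linear and the inputs are independent coordinates. The sDNN needs neither condition, and identifiability fails for extended inputs (Section 2.2).

\emph{Invariant inputs.} For a compact linear group one can feed generating polynomial invariants to a network \cite{yarotsky}, and Schwarz's theorem \cite{schwarz} then gives approximation of derivatives. Few separating invariants suffice if only values matter \cite{dg}. Polynomial invariants are also used for the Lorentz group and other reductive groups \cite{villar,batatia}. By Luna's theorem \cite{luna76} they yield the smooth functions that are constant on their common level sets. For a noncompact group these need not be all the smooth invariants (Section 4.2).

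It thus remained possible that a suitable input extension, combined with a suitable pattern of weights, would do for every Lie group what the sDNN does for finite groups. We study all such architectures at once and prove the following.
\begin{enumerate}
\item The invariant networks are finitely generated (Theorem \ref{th-main}). Thus every exact architecture for a connected group is contained in one that consists of a frozen invariant encoder followed by an unconstrained network. The action need not be linear, algebraic or proper.
\item For a connected linear group, exact invariance is compatible with approximation of all invariant polynomials to all orders if and only if these polynomials form a finitely generated algebra (Theorem \ref{th-hilbert}).
\item For a real reductive linear group, finitely many smooth inputs suffice to approximate all smooth invariants to all orders (Theorem \ref{th-red}).
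\item For an explicit one-parameter symmetry of the transport equation, every exact architecture fails already for first derivatives (Theorem \ref{th-transport}).
\end{enumerate}
To our knowledge these statements are new. The first is the central one. Its analogue for polynomials is false, as Nagata \cite{nagata} showed, and the two impossibility results come from this difference.

Section 2 defines the architectures. Section 3 proves the finiteness theorem and develops the approximation theory. Section 4 treats three equations, and Section 5 concludes.

\section{Problem formulation}
\subsection{Exact architectures}
Let $\Omega\subset\R^d$ be connected and open, where $x\in\Omega$ collects all independent variables, including time. We work with
\[
\sigma(z)=\frac1{1+e^{z}},\qquad \tanh z=1-2\sigma(2z),\qquad \sigma(-z)=1-\sigma(z),
\]
which gives the same networks as tanh. An \emph{input extension} is a finite list $\phi=(\phi_1,\dots,\phi_k)$ of smooth functions on $\Omega$. The PINN uses $\phi=x$, and the sDNN uses $\phi=(gx)_{g\in G}$. Put
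\[
\N_0=\spn_\R\{1,\phi_1,\dots,\phi_k\},\qquad
\N_{l+1}=\N_0+\spn_\R\{\sigma(z):z\in\N_l\},\qquad
\N(\phi)=\bigcup_l\N_l .
\]
Then $\N(\phi)$ consists of all tanh networks on the inputs $\phi$, of any depth and width, with skip connections allowed.

A continuous symmetry is given by a family of generators
\begin{equation}\label{gen}
X+\big(\alpha(x)u+\beta(x)\big)\partial_u,\qquad X=\sum_{j=1}^d\xi_j(x)\partial_{x_j}.
\end{equation}
This form includes translations, rotations, scalings and Galilean and Lorentz boosts, as well as all point symmetries of the heat, Burgers and Korteweg-de Vries equations \cite{olver}. A function $u=f(x)$ is \emph{invariant} if
\begin{equation}\label{isc}
Xf=\alpha f+\beta
\end{equation}
for every generator. Let $\I(\phi)$ be the set of invariant members of $\N(\phi)$.

An \emph{exact architecture} is an input extension $\phi$ together with any rule for the admissible depths, widths and weights under which every admissible network is invariant. Its networks lie in $\I(\phi)$, so it suffices to study this set. A fixed output transformation $u=u_0(x)+u_1(x)f$ with $u_1$ nowhere zero only changes $\alpha$ and $\beta$, and is therefore covered too.

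\subsection{Hidden relations caused by extended inputs}
Let $\phi_1=\log x$ and $\phi_2=\log(1+x)$. For every real $c$,
\[
\sigma(\phi_2+c)=\sigma(c)\,\sigma\big(\phi_1+c+\log\sigma(c)\big).
\]
Thus distinct neurons can satisfy infinitely many linear relations. Next let $\phi_1=\log(x^{-2}-1)$ and $\phi_2=\log(y^{-2}-1)$ on $(0,1)^2$. Then
\[
\sigma(\phi_1)+\sigma(\phi_2)=x^2+y^2
\]
is rotation invariant although neither neuron is. So invariance can arise by cancellation between neurons, as it does in the sDNN. The question is how much such cancellation can produce.

\section{Invariant neural networks under a continuous group}
\subsection{Structure of the invariant neural networks}
\begin{theorem}\label{th-main}
Let $\phi$ and the coefficients of the generators \eqref{gen} be real analytic on $\Omega$.
\begin{enumerate}
\item[1).] Suppose that $\alpha=0$ for every generator. Then there are finitely many networks $\psi_1,\dots,\psi_r\in\N(\phi)$ such that
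\[
\{f\in\N(\phi):Xf=0\text{ for every generator}\}=\N(\psi_1,\dots,\psi_r).
\]
Consequently $\I(\phi)$ is empty or has the form $f_0+\N(\psi_1,\dots,\psi_r)$.
\item[2).] Suppose that $\alpha\not\equiv0$ for some generator. Then $\I(\phi)$ lies in a finite-dimensional vector space.
\end{enumerate}
The same statements hold when $\phi$ and the coefficients are formal series in $\R[[x]]$.
\end{theorem}

Taking Taylor series at one point reduces the analytic case to the formal case, so we treat the latter. Let $F$ be the fraction field of $\C[[x]]$. Condition \eqref{isc} is $F$-linear in $(X,\alpha,\beta)\in F^{d+2}$. Hence we may keep finitely many generators and write it as
\begin{equation}\label{sys}
\LL_if=\beta_i,\qquad \LL_i=X_i-\alpha_i .
\end{equation}
After merging neurons, every $f\in\N_l$ has a \emph{reduced form}
\begin{equation}\label{reduced}
f=\ell+\sum_jc_j\sigma(z_j),\qquad \ell\in\N_0,\quad c_j\ne0,
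\end{equation}
where the $z_j\in\N_{l-1}$ are nonconstant and distinct up to sign. The sum is empty if $l=0$. Any $z_j$ may be replaced by $-z_j$ at the cost of changing $c_j$ and $\ell$. We have
\begin{equation}\label{term}
\LL_i\sigma(z)=-\frac{e^zX_iz}{(1+e^z)^2}-\frac{\alpha_i}{1+e^z}.
\end{equation}
Call $z$ \emph{visible} if $(X_iz,\alpha_i)\neq(0,0)$ for some $i$. Deleting from \eqref{reduced} the terms that are not visible gives the \emph{visible part} of $f$. If $f$ solves \eqref{sys}, so does its visible part. We shall show that all these visible parts lie in one finite-dimensional space.

We need the following transcendence theorem.

\begin{theorem}[Ax \cite{ax}]\label{th-ax}
If $y_1,\dots,y_n\in\C[[x]]$ have no constant term and are linearly independent over $\Q$, then
\[
\td_\C\C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\operatorname{rank}(\partial y_i/\partial x_j).
\]
\end{theorem}

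Let $\Phi$ be the finite set of all $x_j$, $\phi_j$, $X_i\phi_j$, $\alpha_i$ and $\beta_i$. The first lemma confines all hidden relations to a finite-dimensional space. Its proof is the predimension argument from the theory of exponential fields \cite{zilber}.

\begin{lemma}\label{lem-hull}
There is a finite-dimensional $\Q$-space $B$ of networks without constant term such that the field $L=\C(\Phi,e^B)$ has the following properties.
\begin{enumerate}
\item[(a)] $X_iB\subset L$ for all $i$.
\item[(b)] If $y_1,\dots,y_n\in\N(\phi)$ are $\Q$-independent modulo $B+\R$, then $e^{y_1},\dots,e^{y_n}$ are algebraically independent over $L$.
\end{enumerate}
If $\Phi$ is algebraic over $\C(x)$, one can take $B=0$.
\end{lemma}

\emph{Proof.} For a finite-dimensional $\Q$-space $A$ of networks without constant term, put
\[
\delta(A)=\td_\C\C(\Phi,e^A)-\dim_\Q A .
\]
Adding one dimension to $A$ raises the transcendence degree by at most one, so $\delta$ does not increase when $A$ grows.

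Call $A$ closed if $A$ and all $X_iA$ lie in $\C(\Phi,e^A)$. Every $A$ lies in a closed space: write a basis of $A$ as networks, adjoin $z-z(0)$ for every argument $z$ of $\sigma$ that occurs at any depth, and use the chain rule. Theorem \ref{th-ax} gives $\delta\ge0$ on closed spaces, hence on all spaces. So $\delta$ attains its minimum at some closed $B$, and (a) holds. Adjoining the $y_j-y_j(0)$ to $B$ leaves $\delta$ unchanged. It therefore raises the transcendence degree by $n$, which is (b).

Suppose that $\Phi$ is algebraic over $\C(x)$, so that $\delta(0)=d$. Let $A$ be closed, and let the Jacobian of a basis of $A$ have rank $\varrho$. Add $d-\varrho$ coordinates that raise this rank to $d$, apply Theorem \ref{th-ax}, and discard the exponentials of the added coordinates. This gives $\delta(A)\ge d$. Hence the minimum is attained at $0$. \hfill$\square$

\begin{lemma}\label{lem-poles}
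In a reduced form of a solution of \eqref{sys}, every visible $z_j$ lies in $B+\R$.
\end{lemma}

\emph{Proof.} Put $B_{-1}=B+\R$ and $B_l=B+\N_l$ for $l\ge0$. Take the least $l$ such that $B_l$ contains every visible $z_j$, and suppose that $l\geq0$. Let $K=\C(\Phi,e^{B_{l-1}})$. The chain rule and Lemma \ref{lem-hull}(a) give $X_iB_l\subset K$.

Choose $i$ such that the set $J$ of indices with $z_j\notin B_{l-1}$ and $(X_iz_j,\alpha_i)\ne(0,0)$ is nonempty. All other terms of $\LL_if=\beta_i$ lie in $K$, so
\begin{equation}\label{inK}
\sum_{j\in J}c_j\LL_i\sigma(z_j)\in K .
\end{equation}
Let $y_1,\dots,y_n$ represent a $\mathbb Z$-basis of the group generated by these $z_j$ modulo $B_{l-1}$. By Lemma \ref{lem-hull}(b), the elements $Y_s=e^{y_s}$ are algebraically independent over $K$. After changing signs we can write
\[
z_j=n_j(m_j\cdot y+w_j),\qquad w_j\in B_{l-1},
\]
where $n_j$ is a positive integer and $m_j\in\mathbb Z^n$ is primitive with positive first nonzero entry.

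In $K[Y_1^{\pm1},\dots,Y_n^{\pm1}]$ the irreducible factors of $1+e^{z_j}$ are $e^{w_j}Y^{m_j}-\zeta$ with $\zeta^{n_j}=-1$. By \eqref{term}, the $j$-th term of \eqref{inK} has poles at exactly these factors. Suppose that the factors for $(j,\zeta)$ and $(j',\zeta')$ agree up to a unit. Then $m_j=m_{j'}$ and $e^{w_j-w_{j'}}=\zeta/\zeta'$. Since $w_j-w_{j'}$ is a real series, this forces $w_j=w_{j'}$ and $\zeta=\zeta'$.

Now take $j\in J$ with $n_j$ maximal, and $\zeta=\exp(\pi\sqrt{-1}/n_j)$. Then $\zeta^{n_{j'}}=-1$ forces $n_{j'}=n_j$, so $z_{j'}=z_j$. This pole therefore occurs in only one term, which contradicts \eqref{inK}. \hfill$\square$

\medskip
The set $B+\R$ still contains infinitely many directions, and their neurons can satisfy relations like those of Section 2.2. For $0\ne b\in B$ define the \emph{class}
\[
[b]=\{b'\in B:e^{b'}\text{ is algebraic over }\C(e^b)\}.
\]
Classes are $\Q$-subspaces, and distinct classes meet only in $0$. A class is \emph{used} if it contains $z_j-z_j(0)$ for a visible $z_j$ in a reduced form of some solution. In the next proof, Step 2 is akin to the structure theory of anomalous subvarieties \cite{bmz}, and Step 4 is the argument behind Mason's inequality \cite{mason}.

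\begin{lemma}\label{lem-classes}
Only finitely many classes are used.
\end{lemma}

\emph{Proof.} We may assume that $B\ne0$.

\emph{Step 1: a projective model.} Let $L_0\subset L$ be generated over $\C$ by $\Phi$ and by the $e^b$ and $X_ib$ for $b$ in a basis of $B$. Then $L$ is algebraic over $L_0$. Let $Z$ be a normal projective variety with function field $L_0$, and put $\Lambda=\{b\in B:e^b\in L_0\}$. The map $b\mapsto\operatorname{div}e^b$ embeds $\Lambda$ in the group of divisors with a fixed finite support. Hence $\Lambda$ is a lattice in $B$. Fix a basis $b_1,\dots,b_n$ of it.

For $b\in\Lambda$ let $\omega_b=de^b/e^b$, a rational $1$-form on $Z$. Its residue along a prime divisor $D$ is $\ord_De^b$. So $\Q$-independent elements of $\Lambda$ give $\C$-independent forms. Also, $\omega_b\wedge\omega_{b'}=0$ holds exactly when $e^b$ and $e^{b'}$ are algebraically dependent. Consider the finite-dimensional complex spaces
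\[
W_0=\spn\{X_ib\},\qquad W_1=\spn\{\omega_b\},\qquad W_2=\spn\{\omega_b\wedge\omega_{b'}\}.
\]
Express their members in the frame given by the differentials of a transcendence basis of $L_0$. The coefficients are quotients of homogeneous polynomials with one common denominator. Write also $e^{b_s}=P_s/Q_s$ with $P_s,Q_s$ homogeneous. Choose a finite set $S$ of prime divisors such that, at the generic point of every $D\notin S$,
\begin{itemize}
\item the frame is regular and nondegenerate;
\item the common denominator, the $P_s$, the $Q_s$ and the nonzero $\alpha_i$ do not vanish;
\item all members of $\Phi$ are regular.
\end{itemize}

\emph{Step 2: special divisors.} For $D\notin S$, let $B_D$ be the $\Q$-span of those $b\in\Lambda$ for which $e^b$ is constant on $D$. For such a $b\neq0$, the valuation $\ord_D$ is nontrivial on $\C(e^b)$. Therefore every element of $L_0$ that is algebraic over $\C(e^b)$ is constant or infinite on $D$. In particular, a nonzero $B_D$ is a union of classes.

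Call $D\notin S$ \emph{special} if some nonzero member of $W_0$, $W_1$ or $W_2$ vanishes along $D$, meaning that all its coefficients do. We prove three facts.

(i) \emph{The set $\mathcal B=\{B_D:D\text{ special}\}$ is finite.} A special $D$ lies in a hypersurface section of $Z$ of fixed degree, so $\deg D$ is bounded. On the normalization $\widetilde D$, the divisors of $P_s$ and $Q_s$ are then effective of bounded degree. Thus the integers $\ord_Ee^{b_s}$ are bounded uniformly in $D$ and in the prime divisors $E$ of $\widetilde D$. A nonzero function on $\widetilde D$ is constant exactly when its divisor is zero. So $B_D$ is cut out of $B\cong\Q^n$ by linear forms with bounded integer coefficients, which leaves finitely many possibilities.

(ii) \emph{If $\dim B_D\ge2$, then $D$ is special.} Take independent $b,b'\in B_D\cap\Lambda$. Along $D$, both $\omega_b$ and $\omega_{b'}$ are multiples of the differential of a local equation of $D$. So $\omega_b\wedge\omega_{b'}$ vanishes along $D$, and we are done unless it is the zero form. In that case $\omega_{b'}=h\omega_b$ with $h$ algebraic over $\C(e^b)$. After exchanging $b$ and $b'$ if necessary, $h$ has a constant finite value $c$ on $D$. The nonzero form $\omega_{b'}-c\,\omega_b$ then vanishes along $D$.

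(iii) \emph{The set $S'$ of $D\notin S$ for which $B_D$ contains two different classes is finite.} By (ii) such a $B_D$ belongs to $\mathcal B$. In each member of $\mathcal B$ of this kind, fix $b,b'\in\Lambda$ with $[b]\neq[b']$. Then $D$ is among the finitely many zero divisors of the nonzero form $\omega_b\wedge\omega_{b'}$.

\emph{Step 3: poles of a used class.} Let $\mathfrak c\notin\mathcal B$ be a used class, and let $b\in\mathfrak c$ be primitive in $\Lambda$. If $e^b$ is constant on some $D\notin S\cup S'$, then $B_D=\mathfrak c$, so $D$ is not special. Such divisors exist, because $e^b$ has infinitely many level divisors. By (ii), $\mathfrak c=\Q b$.

Take a solution that uses $\mathfrak c$, and replace it by its visible part. After changing signs, its terms from $\mathfrak c$ add up to
\[
R(T)=\sum_j\frac{c_j}{1+e^{\gamma_j}T^{n_j}},\qquad T=e^{b/N},
\]
with positive integers $N,n_j$, real $\gamma_j$, and distinct pairs $(n_j,\gamma_j)$. If $n_j$ is maximal, $\zeta=\exp((\pi\sqrt{-1}-\gamma_j)/n_j)$ is a pole of the $j$-th term only. So it is a simple pole of $R$. Put $\lambda=\zeta^N$.

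We claim that every zero divisor $D$ of $e^b-\lambda$ lies in $S\cup S'$. Suppose that one does not. Since $b$ is primitive, $e^b$ is not a proper power in $L_0$. So $T$ has degree $N$ over $L_0$, and all $N$-th roots of $e^b$ are conjugate. Hence $\ord_D$ extends to a valuation of $L$ at which $T$ has the value $\zeta$.

Choose $i$ with $(X_ib,\alpha_i)\ne(0,0)$. As $D$ is not special, each of $X_ib$ and $\alpha_i$ is either zero or a unit at this valuation. Thus
\[
\LL_iR=\tfrac1N\,TR'(T)\,X_ib-\alpha_iR(T)
\]
has a pole there. Every other argument $z_j$ satisfies $z_j-z_j(0)\in B\setminus B_D$, by Lemma \ref{lem-poles}. So $e^{z_j}$ is a unit with nonconstant residue, and $1+e^{z_j}$ is a unit too. All other terms of $\LL_if=\beta_i$ are therefore regular. This contradiction proves the claim.

\emph{Step 4: a degree bound.} A zero of $e^b-\lambda$ along $D$ has multiplicity $1+\ord_D\omega_b$. For each of the finitely many $D\in S\cup S'$, the function $\ord_D$ takes finitely many values on $W_1\setminus\{0\}$. So the divisor of zeros of $e^b-\lambda$ has degree bounded independently of $b$ and $\lambda$. It is linearly equivalent to the divisor of zeros and to the divisor of poles of $e^b$, both of which are supported on $S$. This leaves finitely many choices for $\operatorname{div}e^b$, and hence for $b$. Together with (i), this proves the lemma. \hfill$\square$

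\medskip
The last ingredient is Abel's elimination method from web geometry \cite{pp}. From now on $d$ is the ordinary differential in the variables $x$. For nonconstant $t\in F$, the field $F_t=\{h\in F:dh\wedge dt=0\}$ has a derivation $d/dt$, whose constants are $\C$.

\begin{lemma}\label{lem-abel}
Let $t_1,\dots,t_s\in F$ be nonconstant, with $dt_j\wedge dt_{j'}\ne0$ for $j\ne j'$. Let $P_j$ be a nonzero linear differential operator in $d/dt_j$ with coefficients in $F$, and let $E\subset F$ be finite-dimensional over $\C$. Then the tuples $(h_j)\in\prod_jF_{t_j}$ with $\sum_jP_jh_j\in E$ form a finite-dimensional space over $\C$.
\end{lemma}

\emph{Proof.} If $s=1$, expand the coefficients of $P_1$ in a basis of $F$ over $F_{t_1}$. The kernel of $P_1$ then satisfies a nonzero linear differential equation over $F_{t_1}$. It is therefore finite-dimensional, and so is $P_1^{-1}(E)$.

If $s>1$, choose an $F$-linear combination $\partial$ of the partial derivatives with $\partial t_s=0$ and $\partial t_j\ne0$ for $j<s$. A product of first-order operators gives a monic $Q\in F[\partial]$ that kills all coefficients of $P_s$. Since $\partial$ kills $F_{t_s}$, we have $QP_sh_s=0$. For $j<s$, the operator $QP_j$ is again of the stated type, and its leading coefficient is that of $P_j$ times a power of $\partial t_j$. By induction $h_1,\dots,h_{s-1}$ lie in finite-dimensional spaces. By the case $s=1$, so does $h_s$. \hfill$\square$

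\medskip
\emph{Proof of Theorem \ref{th-main}.} Choose a visible element from each used class. By Lemma \ref{lem-classes} there are finitely many. Keep a maximal subfamily $t_1,\dots,t_s$ with pairwise independent differentials. Since $[b]\subset F_b$, the visible part of any solution has the form
\[
g=\ell+h_1+\dots+h_s,\qquad \ell\in\N_0,\quad h_j\in F_{t_j}.
\]
A generic constant linear combination $Xg-\alpha g=\beta$ of the equations \eqref{sys} has $(Xt_j,\alpha)\ne(0,0)$ for every $j$. It reads
\[
\sum_j\Big((Xt_j)\frac{d}{dt_j}-\alpha\Big)h_j=\beta-X\ell+\alpha\ell ,
\]
and the right side lies in a fixed finite-dimensional space. By Lemma \ref{lem-abel}, the visible parts of all solutions span a finite-dimensional space.

In case 2) every argument is visible, so we are done. In case 1), apply this conclusion to the equations $X_if=0$, and let $\psi_1,\dots,\psi_r$ be a real basis of that span. Every member of $\N(\psi)$ lies in $\N(\phi)$ and is killed by the $X_i$. Conversely, let $f\in\N_l$ be killed by the $X_i$. Its visible part is a linear combination of the $\psi_j$. Its other arguments lie in $\N_{l-1}$ and are killed by the $X_i$, so they lie in $\N(\psi)$ by induction on $l$. Hence $f\in\N(\psi)$. Finally, any two members of $\I(\phi)$ differ by such an $f$. \hfill$\square$

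\medskip
For algebraic data the generators can be found by linear algebra.

\begin{cor}\label{cor-alg}
Suppose in addition that $\phi$ and the coefficients of the generators are algebraic functions of $x$. In case 1) of Theorem \ref{th-main}, the $\psi_j$ and $f_0$ can be chosen in $\N_0$. In case 2), $\I(\phi)\subset\N_0$.
\end{cor}

\emph{Proof.} Here $B=0$. By Lemma \ref{lem-poles} a solution has no visible arguments, so every visible part lies in $\N_0$. \hfill$\square$

\subsection{Approximation theory for the invariant networks}
In this subsection the symmetry does not move $u$, as in \cite{zlg}. We use Pinkus's theorem \cite{pinkus}: tanh networks with one hidden layer approximate every smooth function on $\R^k$ in $C^m$ on compact sets, for every $m$. By the chain rule, $\N(\phi)$ then approximates every smooth function of $\phi$ in the same sense. We give $C^\infty$ the topology of locally uniform convergence of all derivatives.

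Function values never cause an obstruction. This follows from the standard generic projection argument; compare \cite{dg}.

\begin{prop}\label{prop-values}
For any group acting smoothly on $\Omega$, or any family of vector fields, there are $2d+1$ smooth invariants $\phi$ such that $\N(\phi)$ approximates every smooth invariant uniformly on compact sets.
\end{prop}

\emph{Proof.} Take a sequence $\theta_j$ with dense span in the smooth invariants, scaled so that $\sum_j\theta_j$ converges absolutely in $C^\infty$. Put $\phi=\sum_ja_j\theta_j$, with independent uniform $a_j\in[0,1]^{2d+1}$. Fix $j$ and all coefficients other than $a_j$. The values of $a_j$ for which $\phi(x)=\phi(x')$ at some pair with $\theta_j(x)\ne\theta_j(x')$ lie in a smooth image of an open subset of $\R^{2d}$, which is a null set. So almost surely $\phi$ separates all pairs that some smooth invariant separates. The Stone--Weierstrass theorem completes the proof. \hfill$\square$

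\medskip
Derivatives behave differently.

\begin{theorem}\label{th-hilbert}
For a connected Lie group $G\subset GL_d(\R)$ the following are equivalent.
\begin{enumerate}
\item[1).] The algebra $\R[x]^G$ of invariant polynomials is finitely generated.
\item[2).] There is a smooth input extension $\phi$ such that, for every $m$, every invariant polynomial is a $C^m$ limit on the unit ball of members of $\I(\phi)$.
\end{enumerate}
\end{theorem}

\emph{Proof.} If 1) holds, use the generators as inputs.

Assume 2). By the formal version of Theorem \ref{th-main}, the Taylor series at $0$ of all members of $\I(\phi)$ lie in $\N(\psi_1,\dots,\psi_r)$ for some invariant formal series $\psi_j$. Since $G$ is linear, the homogeneous parts of an invariant series are invariant polynomials.

Let $I$ be the ideal of $\R[x]^G$ consisting of the polynomials without constant term. For an invariant series $h$, let $\tau_m(h)\in I/I^2$ be the class of the sum of its parts of degrees $1,\dots,m$. The linear map $\tau_m$ kills constants and products of two invariant series without constant term. Hence
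\[
\tau_m(\sigma(z))=\sigma'(z(0))\,\tau_m(z)
\]
for invariant $z$. By induction on the depth, $\tau_m(\I(\phi))$ lies in the span of the $\tau_m(\psi_j)$. The map $\tau_m$ is continuous for the $C^m$ norm, so 2) gives $\dim\tau_m(I)\le r$ for every $m$. Thus $\dim I/I^2\le r$. Homogeneous representatives of a basis of $I/I^2$ generate $\R[x]^G$. \hfill$\square$

\medskip
Hilbert's fourteenth problem asks whether 1) holds. It fails for certain linear actions of the abelian group $\R^3$ \cite{totaro}, and it holds for reductive groups. For the latter we now show that all smooth invariants can be reached, including those that polynomial invariants cannot approximate.

Call a closed subgroup $G\subset GL(V)$ \emph{real reductive} if it has finite index in its real Zariski closure and is stable under transposition for some inner product on $V=\R^d$. Examples are compact groups, the Lorentz, symplectic and special linear groups in any finite-dimensional representation, and scalings with rational exponents. Let $K=G\cap O(V)$, and let $M$ be the closed cone of vectors of minimal norm in their orbits. We use the following known facts \cite{luna75,rs,hs}.
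\begin{enumerate}
\item[(R1)] The closure of each orbit meets $M$ in exactly one $K$-orbit, and the resulting map $q:V\to M/K$ is continuous.
\item[(R2)] The algebra $\R[V]^G$ has finitely many homogeneous generators $\pi=(\pi_1,\dots,\pi_s)$. The induced map $M/K\to\R^s$ is proper and has finite fibres.
\item[(R3)] For $z\in M$, the stabilizer $H=G_z$ acts on $W=(T_zGz)^\perp$ through a real reductive group. There is an $H$-invariant open neighbourhood $W'$ of $0$ in $W$ and a $G$-equivariant diffeomorphism of $G\times_HW'$ onto a neighbourhood of $Gz$ that sends $[e,0]$ to $z$.
\end{enumerate}

\begin{theorem}\label{th-red}
For every real reductive group $G\subset GL(V)$ there is a finite list $\phi$ of smooth invariants such that the networks on $\phi$ with one hidden layer are dense in $C^\infty(V)^G$. These networks are invariant for all values of their weights.
\end{theorem}

\emph{Proof.} It suffices to find $\phi$ such that the polynomials in $\phi$, or equivalently the smooth functions of $\phi$, are dense. We use induction over slices, as in \cite{schwarz,luna76}, ordering groups by dimension and then by number of components.

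\emph{Step 1: two preliminaries.} A smooth function $f(y,x)$ on $\R^n\times V$ that is invariant in $x$ is a limit of polynomials in $y$ with coefficients in $C^\infty(V)^G$. To see this, cut off in $y$, convolve with a Gaussian in $y$, and truncate the power series of the Gaussian. We may therefore split off the fixed space and assume that $V^G=0$.

Next, let $z\in M$ lie in an invariant open set $U$. We claim that there is an \emph{invariant bump}: a smooth invariant $\chi\ge0$, supported in $U$ and equal to $1$ near $z$. By (R2), choose an open $O\ni q(z)$ with compact closure in $(U\cap M)/K$ and with $\pi(z)\notin\pi(\partial O)$. Choose a smooth $\chi_0\ge0$ that equals $1$ near $\pi(z)$ and vanishes near $\pi(\partial O)$. Let $\chi=\chi_0\circ\pi$ on $q^{-1}(O)$, and $\chi=0$ elsewhere. It is smooth. Its support lies in $q^{-1}(\overline O)$, and this set lies in $U$ because an orbit whose closure meets $U$ is contained in $U$.

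\emph{Step 2: a level set.} If $M=\{0\}$, all smooth invariants are constant. Otherwise let $\rho$ be a sum of even powers of the $\pi_j$ that is homogeneous, say of degree $p$. By (R2), $|y|^p\le C\rho(y)$ on $M$.

Let $z\in M$ with $\rho(z)=1$. Then $H\ne G$, so by induction finitely many functions $\theta$ generate a dense subalgebra of $C^\infty(W)^H$. Regard them as $G$-invariant functions on $G\times_HW'$. The restriction to $W'$ of any $f\in C^\infty(V)^G$ extends to $W$ after multiplication by a fixed $H$-invariant bump at $0$. Hence there is an invariant neighbourhood $U_z$ of $z$ on which every such $f$ is a limit of polynomials in $\theta$.

Choose a bump $\chi'_z$ supported in $U_z$, and then a bump $\chi_z$ supported in the interior of $\{\chi_z'=1\}$. Then $\chi_zf$ is a limit in $C^\infty(V)$ of polynomials in $\chi_z$ and $\chi'_z\theta$. The set $M\cap\{\rho=1\}$ is compact, so finitely many $\chi_z$ have sum at least $1$ on it. By (R1) the same bound holds on all of $\{\rho=1\}$. Let $\eta$ be the finite list of the corresponding $\chi_z$ and $\chi_z'\theta$.

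\emph{Step 3: the set $\{\rho>0\}$.} Let $\nu(x)=\rho(x)^{-1/p}x$. By Step 2, for every invariant $f$ the function $f\circ\nu$ is a limit on $\{\rho>0\}$ of smooth functions of $\eta\circ\nu$. Apply Step 1 to $(\tau,x)\mapsto f(\tau x)$ and substitute $(\rho^{1/p},\nu)$. This shows that $f$ itself is a limit on $\{\rho>0\}$ of smooth functions of $\rho$ and $\eta\circ\nu$.

Let $\lambda_j$ be a partition of unity on $(0,\infty)$ with compact supports. Each $\lambda_j(\rho)\,\eta\circ\nu$ extends by zero to a smooth map on $V$. If $\epsilon_j>0$ decreases fast enough, the same holds for $\lambda(\rho)\,\eta\circ\nu$, where $\lambda=\sum_j\epsilon_j\lambda_j>0$. Set
\[
\phi=\big(\pi,\ \lambda(\rho)\,\eta\circ\nu\big).
\]
Then $\kappa(\rho)f$ is a limit in $C^\infty(V)$ of smooth functions of $\phi$ whenever $\kappa$ is smooth and vanishes near $0$.

\emph{Step 4: the set $\{\rho=0\}$.} Fix $f$, an order $m$ and a compact set. Let $T$ be the Taylor polynomial of $f$ at $0$ of degree $(m+1)p$. It is a polynomial in $\pi$. Put $h=f-T$. If $\rho(x)$ is small and $y\in M\cap\overline{Gx}$, then
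\[
|h(x)|=|h(y)|\le C|y|^{(m+1)p}\le C\rho(x)^{m+1}.
\]
Let $x$ lie in the compact set, with $\rho(x)\le\epsilon$. Then $h=O(\epsilon^{m+1})$ on the ball of radius $\epsilon$ about $x$. The derivatives of $h$ of order $m+1$ are bounded, so its Taylor polynomial of degree $m$ at $x$ obeys the same bound on this ball. Therefore
\[
\partial^\gamma h(x)=O(\epsilon^{m+1-|\gamma|}),\qquad|\gamma|\le m .
\]
Take $\kappa$ equal to $0$ near $0$ and to $1$ on $[1,\infty)$. The derivatives of order $j$ of $\kappa(\rho/\epsilon)$ are $O(\epsilon^{-j})$. So
\[
f-T-\kappa(\rho/\epsilon)h=\big(1-\kappa(\rho/\epsilon)\big)h
\]
has $C^m$ norm $O(\epsilon)$ on the compact set. Step 3 applies to $\kappa(\rho/\epsilon)h$, which proves the density. \hfill$\square$

\subsection{The resulting algorithm}
For a connected group these results lead to the following procedure.
\begin{enumerate}
\item If the symmetry moves $u$, seek an output transformation $u=u_0+u_1f$ that makes $\alpha=\beta=0$. With analytic data, only a finite-dimensional family can be trained unless $\alpha$ is removed.
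\item Choose finitely many invariants $\psi$ and freeze them. For a real reductive linear group, those of Theorem \ref{th-red} serve for PDEs of every order.
\item Train an unconstrained network on $\psi$ with the usual PINN loss.
\end{enumerate}
This is the classical reduction to invariant variables \cite{olver}. Theorem \ref{th-main} says that every exact architecture with analytic data is contained in one of this form or in a finite-dimensional space.

\section{Examples}
The first example has a symmetry that rescales $u$. The second has a noncompact reductive symmetry. For the third, no exact architecture is universal in $C^1$.

\subsection{Korteweg-de Vries equation}
The equation $u_t+uu_x+u_{xxx}=0$ admits the scaling $x\partial_x+3t\partial_t-2u\partial_u$. Suppose that, imitating the sDNN, we feed in any finite number of scaled copies of $(x,t)$. By Corollary \ref{cor-alg} every invariant network is affine, and then \eqref{isc} makes it zero. No pattern of weights gives anything else. Other analytic inputs give at most a finite-dimensional space. On $t>0$, the output factor $t^{-2/3}$ removes $\alpha$, and the input $xt^{-1/3}$ then yields the similarity ansatz.

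\subsection{Wave equation}
The operator $\partial_t^2-\partial_x^2$ commutes with the Lorentz boosts, whose polynomial invariants are generated by $s=t^2-x^2$. The Taylor series at $0$ of an invariant is a series in $s$. So every analytic invariant on $\R^2$ is even under $(x,t)\mapsto(-x,-t)$.

Let $\theta_1,\dots,\theta_4$ equal $e^{-1/|s|}$ on one of the four components of $\{s\ne0\}$ and zero elsewhere. They are smooth and invariant but not even. Hence no exact architecture with inputs analytic on $\R^2$ approximates them, even uniformly on the unit disc. On each component an invariant is a function of $s$. So Step 4 of the proof of Theorem \ref{th-red} shows that the five inputs $(s,\theta_1,\dots,\theta_4)$ approximate all smooth invariants with all derivatives.

\subsection{Kinetic transport equation}
Consider
\begin{equation}\label{transport}
u_t+v\cdot\nabla_xu=S(t,x,v),\qquad (t,x,v)\in\R\times\R^3\times\R^3 .
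\end{equation}
The vector field
\begin{equation}\label{roberts}
X=v_1^3\partial_{x_1}+v_2^3\partial_{x_2}+v_3^3\partial_{x_3}+(v_1v_2v_3)^2\partial_t
\end{equation}
commutes with the transport operator. It is therefore a symmetry of \eqref{transport} whenever $XS=0$, and every smooth invariant solves such an equation. The field $X$ is Roberts's counterexample to Hilbert's fourteenth problem \cite{roberts,freud}. The next lemma is his, and we include a short proof for convenience.

\begin{lemma}\label{lem-roberts}
For every $n\geq0$ there is a polynomial $u_n$ with $Xu_n=0$ and $\partial_{v_1}u_n(t,0,0)=t^n$.
\end{lemma}

\emph{Proof.} For $l\ge0$ put $c_1=\lfloor(2l+1)/3\rfloor$ and $c_2=c_3=\lfloor2l/3\rfloor$, so that $c_1+c_2+c_3\ge2l-1$. Let $\mathcal P_l$ be the space of polynomials in $a_1,a_2,a_3$ of degree at most $c_i$ in each $a_i$. It is a tensor product of three $\mathfrak{sl}_2$-modules, with lowering operator $\partial=\sum_i\partial_{a_i}$. Its homogeneous part of degree $l$ has weight $2l-\sum_ic_i\le1$, so $\partial$ maps this part onto the part of degree $l-1$. Since $\mathcal P_{l-1}\subset\mathcal P_l$, we can choose homogeneous $q_l\in\mathcal P_l$ of degree $l$ with $q_0=1$ and $\partial q_l=q_{l-1}$. Put
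\[
u_n=v_1\sum_{l=0}^n\frac{(-1)^l\,n!}{(n-l)!}\,t^{n-l}(v_1v_2v_3)^{2l}\,
q_l\Big(\frac{x_1}{v_1^3},\frac{x_2}{v_2^3},\frac{x_3}{v_3^3}\Big).
\]
The degree bounds make $u_n$ a polynomial. Since $X(x_i/v_i^3)=1$, the sum for $Xu_n$ telescopes to zero. At $x=0$ we have $u_n=v_1t^n$. \hfill$\square$

\begin{theorem}\label{th-transport}
Let $\phi$ be any smooth input extension on a neighbourhood of the cube $Q=[-1,1]^7$. There are $n$ and $\epsilon>0$ such that
\[
\|f-u_n\|_{C^1(Q)}\ge\epsilon
\]
for every tanh network $f$ on the inputs $\phi$, of any depth and width, that satisfies $Xf=0$ on $Q$.
\end{theorem}

\emph{Proof.} Let $E$ be the vector space of the functions $t\mapsto\partial_{v_1}f(t,0,0)$, where $f$ ranges over these networks. Fix $t_0\in(-1,1)$, and apply the formal version of Theorem \ref{th-main} at $(t_0,0,0)$. It gives invariant series $\psi_1,\dots,\psi_r$.

The coefficient of $(v_1v_2v_3)^2$ in $X\psi_j=0$ shows that $\partial_t\psi_j=0$ at $v=0$. So each $\psi_j$, and with it every argument of $\sigma$ in a network on $\psi$, is constant along the $t$-axis. By the chain rule, the Taylor series at $t_0$ of every member of $E$ is a real linear combination of the $r$ series $\partial_{v_1}\psi_j(t,0,0)$.

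Thus at each $t_0$ the Taylor series of $E$ form a space of finite dimension $r(t_0)$. The sets $\{r\le N\}$ are closed, so by Baire's theorem one of them contains an interval. There the Wronskian of any $N+1$ or more members of $E$ vanishes identically. Take a largest family in $E$ whose Wronskian does not vanish identically on this interval, and a closed subinterval $J$ on which it has no zero. Every member of $E$ satisfies on $J$ the linear differential equation defined by this family. Hence $E|_J$ is finite-dimensional.

This space is closed in $C(J)$ and misses some monomial $t^n$. Lemma \ref{lem-roberts} now gives the assertion. \hfill$\square$

\medskip
The coordinates of all transforms of $(t,x,v)$ under the flow of $X$ span a finite-dimensional space. So Theorem \ref{th-transport} also covers architectures that feed in more and more group elements as the network grows. By Proposition \ref{prop-values}, fifteen inputs suffice for function values, so the order one in the theorem cannot be lowered.

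\section{Conclusion}
We have determined what input extension and weight constraints can achieve for a continuous symmetry of the form \eqref{gen}. All exactly invariant tanh networks come from finitely many fixed functions. This is enough for every real reductive linear group, which extends the linear case of the approximation theorem of \cite{zlg} beyond finite and compact groups. It is not enough in general. The suspicion expressed in \cite{zlg} is therefore correct, and it is correct already for one-parameter groups and first derivatives.

The results have some limits. Outside the algebraic case, our proof gives no explicit bound on the number $r$ of generators. We have treated scalar equations, and generators whose coefficients $\xi_j$ do not depend on $u$ and which act affinely on $u$. Theorem \ref{th-transport} bounds the $C^1$ error of the solution and says nothing about the value of a particular loss. Finally, the activation matters. With $\sigma(z)=z^2$ all polynomials are networks, and the finiteness theorem fails for the field \eqref{roberts}. It would be of interest to know exactly which activations satisfy it.

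\end{document}
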